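\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\prob}{\mathrm{prob}}
\newcommand{\SOLVE}{\mathrm{SOLVE}}

\begin{document}
\title{A Short Proof of Depth-First Optimality for Independent Distributions on AND-OR Trees of Height 2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an AND-OR tree of height 2 with arbitrary branching. Its leaves take values independently, and each leaf has its own probability, strictly between 0 and 1, of having value 0. It is known that an explicit depth-first directional algorithm minimizes the expected number of probes among all algorithms. Shigemizu, Suzuki and Usami (2018) proved this by induction on the number of leaves, and the result goes back to Boros and \"Unl\"uyurt (2000). We give a short self-contained proof that uses neither induction nor an exchange argument. By fixing all leaves outside one OR-gate, we bound from below the cost that an arbitrary algorithm spends on that gate. Adding these bounds gives the theorem. The accounting follows known proofs of the Gittins index theorem and of Weitzman's rule. We also show by an example which step fails at height 3.

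\vspace{\baselineskip}

MSC[2020] 68T20; 68W40
\end{abstract}

\section{Introduction}

An algorithm on an AND-OR tree probes the hidden truth values of leaves, one at a time, in order to find the value of the root. It is \emph{depth-first} if, after entering a subtree, it stays there until the value of that subtree is known. It is \emph{directional} \cite{Pe80} if all of its runs respect a single linear order of the leaves. Given a distribution on the truth assignments, its \emph{cost} is the expected number of leaves probed, and it is \emph{optimal} if no algorithm has smaller cost.

In an \emph{independent distribution} (ID), the values of the leaves are mutually independent. An ID in which all leaves have the same probability of value 0 is called an IID. In this introduction, all such probabilities lie strictly between 0 and 1. A tree is \emph{balanced} if nodes of equal depth have equally many children.

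Tarsi \cite{Ta83} proved that every IID on a balanced tree admits an optimal algorithm that is depth-first and directional. For IDs the answer depends on the height (Table~\ref{table:1}). Suzuki \cite{Su17} found an ID on the complete binary OR-AND tree of height 3 for which no depth-first algorithm is optimal. At height 2, Shigemizu, Suzuki and Usami \cite[Theorem 2]{SSU18} proved that a depth-first directional algorithm $\SOLVE_d$ is optimal for every ID $d$, whether or not the tree is balanced. In the language of sequential testing, and with arbitrary costs of probes, this had been proved by Boros and \"Unl\"uyurt \cite{BU00} and again by Greiner, Hayward, Jankowska and Molloy \cite{GHJM06}. Further references are in \cite[Section 2]{HKLW22}.

\begin{table}[ht]
\centering
\begin{tabular}{|l||l|l|}
\hline
 & ID & IID \\
\hline\hline
height 2 & Yes \cite{BU00,GHJM06,SSU18} & Yes \cite{Ta83} \\
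\hline
height 3 & Not always \cite{Su17} & Yes \cite{Ta83} \\
\hline
\end{tabular}
\caption{Is some depth-first algorithm optimal on a balanced tree?}
\label{table:1}
\end{table}

The proof in \cite{SSU18} takes an optimal algorithm, applies an induction hypothesis to both branches after its first probe, and compares the result with an algorithm in which that probe is postponed. After several cases, this reduces the theorem to the optimality of $\SOLVE_d$ among depth-first directional algorithms, which is a separate lemma.

In this paper, we prove the same theorem directly. We attach to each OR-gate a charge, namely the cost of evaluating it divided by its probability of value 0. We then make two observations.
\begin{enumerate}
\item The expected number of probes that an algorithm makes under a gate is at least the charge of the gate times the probability that the algorithm shows the gate to be 0.
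\item When the root is 0, every algorithm must show some gate to be 0. The charge of that gate is at least the least charge of a gate of value 0.
\end{enumerate}
The resulting lower bound is exactly the cost of $\SOLVE_d$. No algorithm is rearranged, and neither the height 1 case nor the depth-first case has to be settled beforehand.

This way of accounting is not ours. It comes from Weber's proof of the Gittins index theorem \cite{We92}; see also Dumitriu, Tetali and Winkler \cite{DTW03}. Our closest model is the proof of Weitzman's rule for Pandora's box \cite{We79} by Kleinberg, Waggoner and Weyl \cite[Lemma 1 and Corollary 1]{KWW16}. There, a box is opened in one step. Here, an algorithm may leave a gate, return to it, and choose the next leaf according to what it has seen elsewhere. Our contribution is to observe that fixing the leaves outside the gate, a device familiar from direct-sum arguments for decision trees, removes this difficulty. We do not know of an earlier proof of the height 2 theorem along these lines.

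Section~\ref{section:preliminaries} contains the notation and the first observation. The theorem is proved in Section~\ref{section:result}. Section~\ref{section:remarks}, which the proof does not need, treats height 3 and an extension.

\section{Preliminaries} \label{section:preliminaries}

Our notation follows \cite{SSU18}. In a \emph{multi-branching AND-OR tree of height at most 2}, the root is the AND of gates $x_0,\dots,x_{r-1}$, and each $x_i$ is the OR of its own leaves $x_{i,0},\dots,x_{i,a(i)-1}$. Here $r\geq 1$ and $a(i)\geq 1$ are arbitrary. A leaf attached directly to the root is regarded as a gate with $a(i)=1$.

An \emph{algorithm} is a deterministic decision tree that returns the value of the root on every truth assignment. We write $\cost(A,d)$ for the cost of algorithm $A$ under distribution $d$. Lower bounds on this cost extend to zero-error randomized algorithms by averaging.

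Let $d$ be an ID in which $x_{i,j}$ has value 0 with probability $p(i,j)\in(0,1)$. Number the leaves of each gate so that $p(i,0)\leq\dots\leq p(i,a(i)-1)$, and put
\begin{equation}\label{eq:def}
p(i)=\prod_{j<a(i)}p(i,j),\qquad
c(i)=\sum_{k=0}^{a(i)-1}\prod_{j<k}p(i,j),\qquad
\rho(i)=\frac{c(i)}{p(i)},
\end{equation}
where an empty product is 1. Thus $p(i)=\prob[x_i=0]$, and $c(i)$ is the cost of probing the leaves of $x_i$ in order until a 1 appears or no leaf remains. We call $\rho(i)$ the \emph{charge} of $x_i$. Number the gates so that $\rho(0)\leq\dots\leq\rho(r-1)$. In both numberings, ties may be broken in any way.

\begin{defi}
The algorithm $\SOLVE_d$ evaluates $x_0,x_1,\dots$ in turn, until a gate has value 0 or no gate remains. It evaluates $x_i$ by probing $x_{i,0},x_{i,1},\dots$ until a leaf has value 1 or no leaf remains.\footnote{This is the algorithm of \cite{SSU18}. There $c(i)$ is defined as the minimum cost of evaluating $x_i$, which agrees with \eqref{eq:def} by the case $r=1$ of Theorem~\ref{theo:main}. Our proof uses only \eqref{eq:def}.}
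\end{defi}

This algorithm is depth-first and directional. It reaches $x_i$ exactly when all earlier gates have value 1. Hence, by independence,
\begin{equation}\label{eq:solve}
\cost(\SOLVE_d,d)=\sum_{i<r}c(i)\prod_{s<i}(1-p(s)).
\end{equation}

\begin{lemm}\label{lemm:gate}
In the above setting, let $A$ be any algorithm. Let $N_i$ be the number of leaves of $x_i$ that $A$ probes, and let $F_i$ be the event ``$A$ probes all leaves of $x_i$, and all of them have value 0.'' Then
\[
\mathbb{E}[N_i]\geq\rho(i)\,\prob[F_i].
\]
\end{lemm}

\begin{proof}
It suffices to prove the inequality conditionally on the values of all leaves outside $x_i$. Fix these values. By independence, the leaves of $x_i$ keep their distribution.

Look at the unique run of $A$ in which all leaves of $x_i$ have value 0. If this run omits a leaf of $x_i$, then $\prob[F_i]=0$ and we are done. Otherwise $\prob[F_i]=p(i)$, and the run probes the leaves of $x_i$ in some order $y_0,\dots,y_{a(i)-1}$. Whenever $y_0,\dots,y_{k-1}$ all have value 0, $A$ receives the same answers as in this run until it reaches $y_k$, and so it probes $y_k$. Therefore
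\begin{equation}\label{eq:gate}
\mathbb{E}[N_i]\geq\sum_{k=0}^{a(i)-1}\prob[\,y_j=0\text{ for all }j<k\,]
\geq c(i)=\rho(i)\,\prob[F_i].
\end{equation}
The second inequality holds term by term, because a product of $k$ of the numbers $p(i,0),\dots,p(i,a(i)-1)$ is at least the product of the $k$ smallest.
\end{proof}

\section{Result} \label{section:result}

\begin{theo}[\cite{BU00,GHJM06,SSU18}]\label{theo:main}
Let $T$ be a multi-branching AND-OR tree of height at most 2, and let $d$ be an ID on $T$ with $0<p(i,j)<1$ at every leaf. Then every algorithm $A$, whether or not it is depth-first or directional, satisfies
\[
\cost(A,d)\geq\cost(\SOLVE_d,d).
\]
In particular, some depth-first directional algorithm is optimal.
\end{theo}

\begin{proof}
Let $N_i$ and $F_i$ be as in Lemma~\ref{lemm:gate}, and let $E_i$ be the event ``$i$ is the least index with $x_i=0$.'' The events $E_i$ are disjoint, and $\prob[E_i]=p(i)\prod_{s<i}(1-p(s))$.

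Suppose that $E_i$ occurs, so that $A$ returns 0. Then some $F_s$ occurs: otherwise, setting all unprobed leaves to 1 would give the root value 1 without changing the run of $A$. Since $x_s=0$, we have $s\geq i$, and hence $\rho(s)\geq\rho(i)$. Thus the indicator functions satisfy, on every assignment,
\[
\sum_{i<r}\rho(i)\mathbf{1}_{F_i}\geq\sum_{i<r}\rho(i)\mathbf{1}_{E_i}.
\]
Using Lemma~\ref{lemm:gate}, then the expectation of this inequality, and finally \eqref{eq:solve}, we obtain
\begin{align*}
\cost(A,d)=\sum_{i<r}\mathbb{E}[N_i]
&\geq\sum_{i<r}\rho(i)\,\prob[F_i]
\geq\sum_{i<r}\rho(i)\,\prob[E_i]\\
&=\sum_{i<r}c(i)\prod_{s<i}(1-p(s))
=\cost(\SOLVE_d,d).\qedhere
\end{align*}
\end{proof}

Exchanging 0 with 1 gives the corresponding theorem for OR-AND trees.

\section{Concluding remarks} \label{section:remarks}

\subsection{What changes at height 3}

The proof of Lemma~\ref{lemm:gate} rests on the fact that an OR of leaves has value 0 on just one assignment. A deeper subtree can have value 0 for several reasons, and an algorithm can try a likely reason while postponing an unlikely one.

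For example, let the root be $x_0\wedge t$, where $x_0=w\vee(u\wedge v)$ and $t,u,v,w$ are independent leaves. Let the probability of value 0 be $1/8$ for $v$ and $1/2$ for the other leaves. Then $x_0$ has value 0 with probability $9/32$. By the OR-AND form of Theorem~\ref{theo:main}, the order $w,u,v$ is optimal for evaluating $x_0$ alone, and its cost is $7/4$. The charge of $x_0$ would therefore be $56/9$.

Now probe the whole tree in the order $w,u,t,v$, skipping leaves that can no longer affect the root. The expected number of probes under $x_0$ is $1+1/2+1/8=13/8$. The answers show that $x_0=0$ with probability $1/4+1/64=17/64$. Since
\[
\frac{13}{8}=\frac{117}{72}<\frac{119}{72}=\frac{56}{9}\cdot\frac{17}{64},
\]
the analogue of Lemma~\ref{lemm:gate} is false for this tree.

\subsection{Summary and future directions}

At height 2, optimality of $\SOLVE_d$ follows from one inequality for each gate and one comparison of charges. Independence of leaves under the same gate was used only to compute $p(i)$ and to identify the best order of these leaves.

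Consequently, the proof applies in the following wider setting. Each leaf has a nonnegative price, and cost is the expected total price of the probes. The $r$ groups of sibling leaves are mutually independent, but the joint distribution within each group is arbitrary, subject to $p(i):=\prob[x_i=0]>0$. Algorithms must still be correct on every assignment. Define $c(i)$ as the minimum, over all orders of the leaves of $x_i$, of the cost of probing in that order until a 1 appears or no leaf remains. Then it is optimal to evaluate the gates in nondecreasing order of $c(i)/p(i)$, using a minimizing order within each gate.

Indeed, let $N_i$ be the total price paid under $x_i$, and multiply the $k$th summand in \eqref{eq:gate} by the price of $y_k$. The sum is now the cost of the order $y_0,\dots,y_{a(i)-1}$, which is at least $c(i)$ by definition. Equation \eqref{eq:solve} and the proof of Theorem~\ref{theo:main} are unchanged.

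Shigemizu, Suzuki and Usami \cite{SSU18} ask for classes of IDs on taller trees, wider than the class of IIDs, for which a depth-first directional algorithm is optimal. One possible approach is to determine which subtrees and distributions satisfy the analogue of Lemma~\ref{lemm:gate}.

\end{document}
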